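\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{AABC by subsampling: the number of simulations needed for a model-free unbiased ABC likelihood with IID data, within a factor of four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Approximate approximate Bayesian computation (AABC) replaces most of the simulations in an ABC analysis with data sets resampled from a few stored simulations. We determine how many stored simulations are needed to recover the ABC likelihood at a given parameter value, when observations are independent and identically distributed (IID) and are resampled without replacement. No condition is placed on the distribution of an observation, the summary statistics, the tolerance, or the sample size. We show that the squared Hellinger error obtained from $K$ simulated data sets lies between $F(4K)$ and $F(K)$, where $F$ is the value of an explicit convex bias--variance problem. The factor 4 cannot be reduced. We also identify the cause of failure. Up to factors in $K$ that depend only on the accuracy, $K$ data sets are too few exactly when an appreciable fraction of the accepted data sets lie at least $K^{d/2}$ standard deviations from the mean of a U-statistic of some order $d$. The lower bounds hold for every nonnegative estimator that has the same fixed budget and is unbiased under all IID models. They do not cover biased estimators, and only simulations are counted as cost. We apply the results to site-frequency spectra and to admixture fractions.

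\section{Introduction}

Approximate Bayesian computation (ABC) measures the likelihood of a parameter value by the probability that a data set simulated under that value resembles the observed data set. If this probability is $1/M$, then about $M$ simulations are spent on each acceptance. With informative summary statistics and a small tolerance, $M$ can be far beyond the budget available for a mechanistic model.

Buzbas and Rosenberg (2013) observed that a simulated data set of $n$ IID observations can be used more than once, because its observations can be resampled to form new data sets. Their method, approximate approximate Bayesian computation (AABC), makes two approximations. On the \emph{parameter space}, a proposed value is replaced with the nearest stored value. On the \emph{model space}, simulation is replaced with resampling. They justified the method by a limit in which the sample size and the number of simulations both diverge, and they asked how many simulations a given accuracy requires. We answer this question for the approximation on the model space, with resampling done without replacement.

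\subsection{The literature on reusing simulations}

Simulation budgets have been studied for rejection ABC (Barber et al., 2015) and for neural approximations (Frazier et al., 2024), under regularity conditions on the summaries. Averaging acceptance indicators over several simulated data sets brings little gain in efficiency (Bornn et al., 2017). Prangle et al.\ (2018) obtained an asymptotic cost of order $(\log M)^2$ with a rare-event method, which needs control of the random inputs of a well-behaved simulator.

Individual simulated observations have been reused in expectation propagation (Barthelm\'e and Chopin, 2014), in synthetic likelihood (Everitt, 2017), and in estimating products of expectations (Lee et al., 2019). The estimator that we study is classical. It is a U-statistic (Halmos, 1946; Hoeffding, 1948), and it underlies subsampling (Politis and Romano, 1994). The closest Monte Carlo work is that of Kuntz et al.\ (2022), who studied the variance and optimality of estimators that average over all recombinations of independent components.

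\subsection{A limitation of variance calculations}

The variance of a U-statistic is known exactly, but it does not determine the number of simulations needed. Suppose that a small fraction $\delta$ of the accepted data sets arises because one very rare type of observation forces acceptance. With $K$ simulated data sets, the relative variance is then at least of order $\delta M/K$. Yet ignoring these data sets changes the likelihood by only a fraction $\delta$. A large variance therefore does not show that resampling fails.

For a sum of independent variables, the remedy is to truncate the summands before computing the variance. Necessary and sufficient conditions for laws of large numbers are also known for U-statistics of fixed order (Lata{\l}a and Zinn, 2000). In AABC, the order is $n$ and is comparable to the number $Kn$ of simulated observations. We know of no earlier criterion that covers arbitrary kernels in this regime with constants free of $n$ and $M$.

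\subsection{Our contribution}

We prove three results. Each concerns the ABC likelihood at a fixed parameter value. Each holds at every sample size, for every IID model and every acceptance rule with positive acceptance probability.

First, for every level of Hellinger error, the number of simulated data sets needed is given within a factor of 4 by a convex minimization problem on the space of a single data set (Theorem 1). Second, resampling has only one way to fail: it misses those accepted data sets that are outliers for a U-statistic, at a level set by the order of that statistic (Theorem 2). Third, if only the rarity of configurations of observations is taken into account, then the cost is still determined up to a factor of order $1+\log M$ and a constant-factor change in the error (Theorem 3).

The upper bounds are attained by subsampling. The lower bounds apply to all nonnegative fixed-budget estimators that are unbiased under every IID model. As in the original formulation of AABC, we treat resampling as inexpensive and count only simulations from the mechanistic model.

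\section{Review of ABC and AABC by rejection algorithms}

A data set $x=(x_1,\dots,x_n)$ consists of IID observations from a distribution $p_\theta$ on a measurable space $\Omega$. Its distribution is $P_\theta=p_\theta^n$. An \emph{acceptance rule} is a measurable function $w:\Omega^n\to[0,1]$. The usual choice is $w(x)=\I\{\|s(x)-s_o\|<\epsilon\}$, where $s$ is a vector of summary statistics with observed value $s_o$. Smooth kernels and exact matching of discrete data are also included.

ABC by rejection draws $\theta$ from a prior $\pi$, simulates $x$ from $P_\theta$, and accepts $\theta$ with probability $w(x)$. It samples the distribution proportional to $\alpha(\theta)\pi(d\theta)$, where
\[
\alpha(\theta)=\int w\,dP_\theta
\]
is the ABC likelihood. Averaging $w$ over permutations of the observations changes neither $\alpha$ nor the estimator defined below. We therefore take $w$ to be symmetric.

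We use the following version of AABC.
\begin{enumerate}
\item Choose values $\theta_1,\dots,\theta_J$. At each, simulate $K$ data sets and pool their $N=Kn$ observations. The total number of simulations is $m=JK$.
\item Draw $\theta$ from $\pi$, and find the nearest stored value $\tilde\theta$.
\item Form $x^*$ by drawing $n$ observations without replacement from the pool at $\tilde\theta$.
\item Accept $\theta$ with probability $w(x^*)$, and return to step 2.
\end{enumerate}
Buzbas and Rosenberg (2013) instead resampled one data set with the Dirichlet weights of Rubin (1981). Sampling without replacement has the advantage that $x^*$ has marginal distribution exactly $P_{\tilde\theta}$.

\section{The simulation cost of AABC}

Until Section 3.4, we fix a stored parameter value with $\alpha>0$ and drop it from the notation. We write
\[
M=1/\alpha,\qquad f=w/\alpha,\qquad d\nu=f\,dP .
\]
Thus $\nu$ is the distribution of an accepted data set. Unmarked integrals and norms of functions of a data set refer to $P$ and $L^2(P)$.

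\subsection{The approximation on the model space}

Let $Z=(Z_1,\dots,Z_N)$ be the pool, and let $(N)_n=N(N-1)\cdots(N-n+1)$. For a function $h$ of a data set, put
\[
U_Kh=\frac{1}{(N)_n}\sum_u h(Z_{u_1},\dots,Z_{u_n}),
\]
where $u$ runs over the $n$-tuples of distinct indices. AABC replaces $\alpha$ with $\hat\alpha=U_Kw$. The ratio $L=\hat\alpha/\alpha=U_Kf$ has mean 1. We measure its error by
\[
H(K)=\E(\sqrt L-1)^2,\qquad \Err(K)=\tfrac12\E|L-1|=1-\E\min(1,L).
\]
The first quantity is a squared Hellinger distance. The second is the expected fraction of the likelihood that is missed. They satisfy $H/2\le\Err\le\sqrt H$.

Call an estimator \emph{model-free unbiased} if it is a nonnegative function of the $K$ simulated data sets and independent auxiliary randomness, and if its mean is $\int w\,dp^n$ for every distribution $p$ on $\Omega$. Unbiasedness is the property that lets importance sampling and pseudo-marginal algorithms retain the ABC posterior as their target (Andrieu and Roberts, 2009). By an argument of Halmos (1946), recalled in Appendix 1, $\hat\alpha$ minimizes both errors in this class. \emph{Every lower bound on $H$ or $\Err$ below therefore holds for every model-free unbiased estimator.}

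We use the orthogonal decomposition $h=h_0+\cdots+h_n$ of Hoeffding (1948). If $E_j$ integrates out $x_j$, then
\[
h_d=\sum_{|S|=d}\ \prod_{j\in S}(1-E_j)\prod_{j\notin S}E_j\,h .
\]
Here $h_0=\int h$, and $h_d$ collects the interactions among $d$ observations. For symmetric $h,g\in L^2(P)$,
\begin{equation}\label{cov}
\E[U_Kh\;U_Kg]=\sum_{d=0}^n c_d(K)\int h_dg_d,\qquad c_d(K)=\frac{(n)_d}{(Kn)_d}.
\end{equation}
The coefficients satisfy
\begin{equation}\label{coef}
(eK)^{-d}\le c_d(K)\le K^{-d},\qquad c_d(4K)\le4^{-d}c_d(K).
\end{equation}

\subsection{A formula for the error}

Suppose that we replace $f$ with a nearby function $h$ whose resampled average has smaller variance. We measure the size of the change by
\[
D(f,h)=\int\big(f+2h-3f^{1/3}h^{2/3}\big)=\int\big(f^{1/3}-h^{1/3}\big)^2\big(f^{1/3}+2h^{1/3}\big).
\]
For example, if $h$ is obtained by discarding a fraction $\delta$ of the accepted data sets, then $D(f,h)=\delta$. The best compromise has value
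\begin{equation}\label{F}
F(K)=\min_h\Big\{D(f,h)+(1-h_0)^2+\sum_{d=1}^nc_d(K)\|h_d\|^2\Big\},
\end{equation}
where $h$ ranges over the nonnegative symmetric functions in $L^2(P)$. This is a convex problem, and $K$ enters only through the coefficients $c_d(K)$. The function $h$ is a device of the analysis, and the algorithm does not need to know it.

\medskip\noindent
\emph{Theorem 1.} For IID observations, every symmetric acceptance rule with $\alpha>0$, and all integers $n,K\ge1$,
\begin{equation}\label{main}
F(4K)\le H(K)\le F(K).
\end{equation}
In particular, if $K_\delta$ is the least $K$ with $F(K)\le\delta$, then the least number of simulated data sets giving $H\le\delta$ lies between $K_\delta/4$ and $K_\delta$. No smaller constant can replace 4 in (\ref{main}).

\medskip
The proof is in Appendix 1. The upper bound says that a variance calculation after a modification of $f$ is sufficient. The substance of the theorem is the lower bound: whenever resampling works, such a calculation proves that it works, at the price of four times as many simulations. This bound rests on the following inequality.

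\medskip\noindent
\emph{Proposition.} For IID observations, every integrable $v\ge0$, and every nonzero symmetric $G\in L^2(P)$,
\begin{equation}\label{key}
\big(\E\sqrt{U_Kv}\,\big)^2\le\Big(\sum_{d=0}^n\frac{4^d\|G_d\|^2}{c_d(K)}\Big)\int_{\{v>0\}}\frac{v}{G^2}.
\end{equation}

\medskip
The intuition is as follows. The ratio $L$ is the likelihood ratio between an ordinary pool and a pool in which one accepted data set has been hidden. Resampling fails when the hidden data set can be detected. A statistic $G$ that is large on accepted data sets gives a statistic of the pool whose \emph{mean} is shifted by the hidden data set. That shift could be due to a very rare event, and so it need not give a test. However, if we square the statistic and average over redrawing half of the pool, then a large mean becomes a large \emph{typical} value. This last step is a reverse hypercontractive inequality, and it holds for every distribution.

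One special case is used repeatedly. Suppose that $g(x)=\sum_j\psi(x_j)$ has mean 0 and variance 1, and that $|g|\ge z>0$ wherever $w>0$. Taking $G=g$ and $v=f$ in (\ref{key}), and using $\min(1,L)\le\sqrt L$, gives
\begin{equation}\label{linear}
\Err(K)\ge1-2\sqrt K/z .
\end{equation}

\subsection{The data sets that resampling misses}

A \emph{standardized U-statistic of order $d$} is a function $g^{(d)}(x)=\sum_{|S|=d}\psi(x_S)$, with $\psi$ symmetric and square integrable, that has mean 0 and variance at most 1 under $P$. For $\kappa>0$, a \emph{$\kappa$-outlier set} is a set of the form
\[
O=\big\{x:\ |g^{(d)}(x)|\ge\kappa^{d/2}\ \text{for some }d\in\{1,\dots,n\}\big\},
\]
where one such statistic is chosen for each order. Let $\zeta(\kappa)$ be the supremum of $\nu(O)$ over all $\kappa$-outlier sets.

\medskip\noindent
\emph{Theorem 2.} Assume IID observations and a symmetric acceptance rule with $\alpha>0$. Let $\kappa>0$.
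\begin{enumerate}
\item[(a)] There are a $\kappa$-outlier set $O$ and a function $0\le h\le f$, equal to $f$ almost everywhere outside $O$, such that $\Var(U_Kh)\le2\kappa/K$ for all $K\ge2\kappa$.
\item[(b)] For every $\kappa$-outlier set $O$ and every $K$, we have $\E\sqrt{U_K(f\I_O)}\le\sqrt{22K/\kappa}$.
\end{enumerate}
Consequently, for every $K$ and every $t\ge2$,
\begin{equation}\label{zeta}
\zeta(22tK)-t^{-1/2}\ \le\ \Err(K)\ \le\ \zeta(K/t)+t^{-1/2}.
\end{equation}

\medskip
The proof is in Appendix 2. At every scale $\kappa$, the likelihood splits into two parts. One part is recovered in mean square when $K\gg\kappa$. The other is almost entirely missed when $K\ll\kappa$. None of the constants depends on $n$, on $M$, or on the dimension of the summaries.

One reason for a data set to be an outlier is that it contains a rare configuration of observations. For sets $C_S\subset\Omega^S$ indexed by the nonempty $S\subset\{1,\dots,n\}$, define
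\[
\beta(r)=\sup_{(C_S)}\Big\{\nu(x_S\in C_S\text{ for some }S)-\sum_Sr^{|S|}P(x_S\in C_S)\Big\}.
\]
For integer $r$, the sum is the expected number of these configurations that can be assembled when each position is filled from one of $r$ simulated data sets. Thus $\beta(r)$ is large when accepted data sets contain configurations that $r$ simulations are unlikely to supply. By the union bound, $\beta(r)=0$ if fixing any $j$ observations multiplies the acceptance probability by at most $r^j$.

\medskip\noindent
\emph{Theorem 3.} For IID observations, every symmetric acceptance rule with $\alpha=1/M>0$, every $K$, and every $r\ge2$,
\begin{equation}\label{beta}
\beta(3K)\ \le\ \Err(K)\ \le\ 2\beta(r)+100\sqrt{\frac rK\Big(1+\frac{\log M}{\log r}\Big)} .
\end{equation}

\medskip
The proof is in Appendix 3. The theorem is a counting analogue of the expectation-threshold theorem conjectured by Kahn and Kalai (2007) and proved by Park and Pham (2024). That theorem concerns the existence of one solution, whereas AABC needs the number of accepted subsamples to be close to its mean.

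The logarithmic factor in (\ref{beta}) is needed. Let $w$ require all $n$ observations to lie in a set of probability $1/r$. Then $M=r^n$ and $\beta(r)=0$, while (\ref{linear}) applies to the standardized count with $z^2=n(r-1)$. Theorem 2 has no such factor because outlier sets also account for large deviations of sums.

\subsection{The posterior distribution of $\theta$}

Let $C=\int\alpha(\tilde\theta)\pi(d\theta)$, assume $C>0$, and put $\tilde\pi(d\theta)=\alpha(\tilde\theta)\pi(d\theta)/C$. This is the ABC posterior with only the approximation on the parameter space. It is the ABC posterior itself if the parameter space is finite and every value is stored. Define $\hat C$ and $\hat\pi$ in the same way from $\hat\alpha$, with $\hat\pi=\pi$ if $\hat C=0$. Given the pools, AABC has acceptance rate $\hat C$, and its accepted values have distribution $\hat\pi$.

\medskip\noindent
\emph{Corollary.} For IID observations, let $\bar\zeta$ be the average under $\tilde\pi$ of the functions $\zeta$ at the stored values $\tilde\theta$. For every $t\ge2$,
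\[
\bar\zeta(22tK)-t^{-1/2}\le\E\Big[d_{\rm TV}(\hat\pi,\tilde\pi)+\big|\hat C/C-1\big|\Big]\le4\bar\zeta(K/t)+4t^{-1/2}.
\]

\medskip
The proof is in Appendix 2. The lower bound concerns the posterior and its normalizing constant together, because errors common to all parameter values can cancel in the posterior alone.

\section{Applications}

We consider two examples from population genetics, each at a fixed parameter value.

\subsection{Example 1: The exact likelihood of a site-frequency spectrum}

Suppose that $n$ unlinked sites fall into $k$ classes with positive probabilities $p_1,\dots,p_k$, which are available only through simulation. The observed counts are $n_1,\dots,n_k$. We accept only exact matches of all counts, so that $\alpha$ is the exact likelihood. For fixed class probabilities and typical data, $M$ has order $n^{(k-1)/2}$. Let
\[
\chi^2=\sum_{a=1}^k\frac{(n_a-np_a)^2}{np_a}
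\]
be Pearson's statistic.

\emph{Results.} For every table with $\chi^2>0$, including sparse tables,
\begin{equation}\label{pearson}
1-2\sqrt{K/\chi^2}\ \le\ \Err(K)\ \le\ 4\sqrt{(\chi^2+k)/K}.
\end{equation}
The calculation is in Appendix 4. Whenever $\chi^2$ is at least of order $k$, the number of simulated data sets needed at a fixed accuracy has the order of Pearson's statistic. At the parameter value that generated the data, $\chi^2$ has mean $k-1$, whatever the value of $n$.

Orders above 1 can also be the obstruction. If $k\ge2$ and $n_a=np_a$ for all $a$, then every standardized statistic of order 1 vanishes on accepted data sets. Put $\Gamma(a,b)=\I\{a=b\}/p_a-1$. The statistic $\sum_{i<j}\Gamma(x_i,x_j)$ has mean 0 and variance $\binom n2(k-1)$, and it equals $-n(k-1)/2$ on accepted data sets. Hence $\zeta(\sqrt{(k-1)/2})=1$. By Theorem 2, even a perfect fit requires $K$ to be at least of order $\sqrt k$.

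\subsection{Example 2: Moments and extremes of admixture fractions}

Let the observations be IID individual admixture fractions in $[0,1]$, such as independent draws from the model of Verdu and Rosenberg (2011). We compare two choices of summary.

\emph{Results.} First, use the first $k$ sample moments with Euclidean distance. Replacing one individual changes the distance by at most $\Delta=\sqrt k/n$. Write $\alpha_\epsilon$ for the acceptance probability at tolerance $\epsilon$. After any $j$ individuals are fixed, the acceptance probability is at most $\alpha_{\epsilon+j\Delta}$. If $\alpha_{\epsilon+j\Delta}\le2^j\alpha_\epsilon$ for all $j$, then $\beta(2)=0$. Theorem 3 then gives error at most $\delta$ from $O((1+\log M)/\delta^2)$ data sets.

Second, use the largest admixture fraction, and accept when it lies in an interval $B$. Put $\lambda=np(B)$. Suppose that $0<\lambda\le1/2$, and that an observation lies in or above $B$ with probability at most $1/n$. Then $\alpha\ge\lambda(1-1/n)^{n-1}\ge\lambda/e$. Every accepted data set has an observation in $B$, so its standardized count of such observations is at least
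\[
(1-\lambda)/\sqrt\lambda\ \ge\ \sqrt{M/(4e)} .
\]
By (\ref{linear}), $\Err(K)\ge1-7\sqrt{K/M}$. For this summary, every model-free unbiased estimator needs a number of simulations of the same order as ordinary ABC.

\section{Discussion}

The cost of ordinary ABC depends on how rare acceptance is. For IID data, the cost of AABC by subsampling depends instead on how far accepted data sets lie in the tails of U-statistics. The two costs can differ exponentially, and they can also agree. The examples show that the choice of summary can decide between these cases.

Theorem 1 can be read without reference to ABC. It is a two-sided, finite-sample law of large numbers for U-statistics with bounded nonnegative kernels, with constants free of the order and of the bound. It is also a statement about detecting a data set hidden in an IID sample. A standard way to prove that detection is impossible is to modify the distribution of the hidden object and compute a second moment (e.g., Perry et al., 2018). In the present setting, this method always succeeds within a factor of 4 in the size of the pool.

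The results have several limits. The algorithm still uses about $M$ resampled data sets per acceptance. The quantities $F$ and $\zeta$ depend on the unknown distribution, and they do not supply a stopping rule. The lower bounds do not cover estimators with an unbounded random budget, estimators that use knowledge of the model, or biased estimators, including the original Dirichlet scheme. Finally, we have determined the number $K$ of simulations per stored parameter value. The number $J$ of stored values depends on the dimension of the parameter and the smoothness of the model, and we have not addressed it.

\section*{Appendix 1}

We first record the facts used in Section 3.1, and then prove the Proposition and Theorem 1.

\medskip\noindent\emph{Preliminaries.} If $h$ is symmetric, then $h_d(x)=\sum_{|S|=d}\psi_d(x_S)$, where $\psi_d$ is symmetric and integrates to zero in each argument. Counting subsets gives
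\begin{equation}\label{expand}
U_Kh=\sum_{d=0}^nc_d(K)\sum_{S\subset\{1,\dots,N\},\,|S|=d}\psi_d(Z_S).
\end{equation}
The terms are orthogonal, and (\ref{cov}) follows. The bounds (\ref{coef}) follow from $(n)_d\ge n^dd!/d^d\ge(n/e)^d$, from $Kn-i\ge K(n-i)$, and from $4N-i\ge4(N-i)$.

Given a model-free unbiased estimator, let $A(Z)$ be its average over the auxiliary randomness and over permutations of the pool. Fix $z_1,\dots,z_N$, and take $p=\sum_iq_i\delta_{z_i}$. The mean of $A-U_Kw$ is a homogeneous polynomial in $q$ that vanishes on the simplex, and hence identically. Its coefficient of $q_1\cdots q_N$ is $N!\,(A-U_Kw)(z)$. Thus $A=U_Kw$. The functions $(\sqrt y-1)^2$ and $|y-1|$ are convex, so Jensen's inequality shows that $U_Kw$ minimizes both errors.

\medskip\noindent\emph{A reverse hypercontractive inequality.} On a finite product of probability spaces, let $T_j=(1+E_j)/2$ and $T=\prod_jT_j$. This operator averages over redrawing each coordinate independently with probability $1/2$. It preserves means and multiplies components of order $d$ by $2^{-d}$. We set $1/0=\infty$.

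Inequalities of the following type originate with Borell (1982), and Mossel et al.\ (2013) established them on arbitrary product spaces. Their use to smooth a test in an impossibility proof appears in Liu et al.\ (2020). We prove the case that we need directly, with the constant that we need.

\medskip\noindent
\emph{Lemma 1.} For every nonnegative square-integrable $\varphi$, we have $\E[1/T(\varphi^2)]\le(\E\varphi)^{-2}$.

\medskip\noindent\emph{Proof.} Consider first one coordinate. The case $\varphi=0$ almost surely is trivial, so we may scale to $\E\varphi^2=1$. Then
\[
\frac1{T(\varphi^2)}=\frac2{1+\varphi^2}=1-\frac{\varphi^2-1}2+(\varphi-1)^2\,\frac{(\varphi+1)^2}{2(1+\varphi^2)} .
\]
The last fraction is at most 1. The expectation is therefore at most $1+\E(\varphi-1)^2=3-2\E\varphi$. This is at most $(\E\varphi)^{-2}$ by the arithmetic--geometric mean inequality.

For several coordinates, write $T=T_1T'$ and $\psi=\sqrt{T'(\varphi^2)}$. The one-coordinate case, followed by Minkowski's inequality, gives
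\[
E_1\frac1{T_1(\psi^2)}\le\frac1{(E_1\psi)^2}\le\frac1{T'((E_1\varphi)^2)} .
\]
Integrate over the other coordinates, and apply the induction hypothesis to $E_1\varphi$. \hfill$\square$

\medskip\noindent\emph{Proof of the Proposition.} Define
\[
h=\sum_d\frac{2^dG_d}{c_d(K)},\qquad g=U_Kh,\qquad V=T(g^2),
\]
where $T$ acts on all $N$ coordinates of the pool. By (\ref{cov}), $\E V=\E g^2=\sum_d4^d\|G_d\|^2/c_d(K)$.

Write the pool as $(x,y)$, where $x$ consists of its first $n$ observations, and factor $T=T^xT^y$ accordingly. By (\ref{expand}), $\E_yg(x,y)=\sum_dc_d(K)h_d(x)$. Hence $\E_yT^xg(x,y)=G(x)$. Jensen's inequality gives $V\ge T^y((T^xg)^2)$. Applying Lemma 1 in $y$ to $|T^xg|$, we obtain for almost every $x$
\[
\E_y\frac1{V(x,y)}\le\frac1{(\E_y|T^xg|)^2}\le\frac1{G(x)^2}.
\]
When $N=n$ there is no $y$, and the same inequalities hold directly.

The function $V$ is symmetric in all $N$ coordinates. With the convention $0/0=0$, it follows that
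\[
\E\frac{U_Kv}{V}=\E\frac{v(x)}{V(x,y)}\le\int_{\{v>0\}}\frac v{G^2}.
\]
We may assume that the right side is finite. Then $V>0$ almost surely on $\{U_Kv>0\}$, and the Cauchy--Schwarz inequality gives $(\E\sqrt{U_Kv})^2\le\E V\cdot\E[U_Kv/V]$. This is (\ref{key}). \hfill$\square$

\medskip\noindent\emph{Proof of Theorem 1.} Put
\[
\Psi_K(h)=3\int f^{1/3}h^{2/3}-\E(U_Kh)^2 .
\]
By (\ref{cov}) and $\int f=1$, the objective in (\ref{F}) equals $2-\Psi_K(h)$. Also $H(K)=2-2\E\sqrt L$.

The functional $\Psi_K$ is concave and continuous on the closed convex cone of nonnegative symmetric functions in $L^2(P)$. It satisfies $\Psi_K(h)\le3\|h\|^{2/3}-c_n(K)\|h\|^2$. Its superlevel sets are therefore weakly compact, and its maximum is attained.

For the upper bound, H\"older's inequality and the arithmetic--geometric mean inequality give
\[
3U_K(f^{1/3}h^{2/3})\le3L^{1/3}(U_Kh)^{2/3}\le2\sqrt L+(U_Kh)^2 .
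\]
Taking expectations yields $\Psi_K(h)\le2\E\sqrt L$ for every $h$. Hence $H(K)\le F(K)$.

For the lower bound, let $h$ maximize $\Psi_{4K}$, and put $G=\sum_dc_d(4K)h_d$. Differentiating $\Psi_{4K}(th)$ at $t=1$ shows that
\[
\sigma:=\int f^{1/3}h^{2/3}=\sum_dc_d(4K)\|h_d\|^2,\qquad\text{and so}\qquad\Psi_{4K}(h)=2\sigma .
\]
For a symmetric set $B\subset\{f>0\}$ and $t>0$, we have $\Psi_{4K}(h+t\I_B)\le\Psi_{4K}(h)$. Divide the difference by $t$ and let $t\downarrow0$. Monotone convergence and (\ref{cov}) give $\int_B(f/h)^{1/3}\le\int_BG$. All the functions involved are symmetric, so $h>0$ and $G\ge(f/h)^{1/3}$ almost everywhere on $\{f>0\}$. Consequently,
\[
\int_{\{f>0\}}\frac f{G^2}\le\int f^{1/3}h^{2/3}=\sigma .
\]
By (\ref{coef}),
\[
\sum_d\frac{4^d\|G_d\|^2}{c_d(K)}=\sum_d\frac{4^dc_d(4K)}{c_d(K)}\,c_d(4K)\|h_d\|^2\le\sigma .
\]
The Proposition with $v=f$ now gives $\E\sqrt L\le\sigma$. Hence $H(K)\ge2-2\sigma=F(4K)$.

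To see that 4 is optimal, take $n=1$, $p$ uniform on $\{-1,1\}$, and $w(x)=(1+sx)/2$, so that $f=1+sx$. Let $s\to0$ with $K$ fixed. A Taylor expansion gives $H(K)\sim s^2/(4K)$. Write $h=a+bx$ in (\ref{F}). Comparison with $h=f$ shows that the minimizer has $a-1=O(s)$ and $b=O(s)$. In this range the objective is
\[
\tfrac43(a-1)^2+\tfrac13(s-b)^2+b^2/K+O(|s|^3).
\]
Thus $F(K)\sim s^2/(K+3)$. The inequality $F(K')\le H(K)$ can hold for all small $s$ only if $K'\ge4K-3$, and $K$ is arbitrary. \hfill$\square$

\section*{Appendix 2}

\emph{Proof of Theorem 2.} For (a), let $Q(h)=\sum_{d\ge1}(2\kappa)^{-d}\|h_d\|^2$. Minimize the continuous convex functional $Q(h)-2\int h$ over the weakly compact convex set of symmetric functions with $0\le h\le f$. Let $h$ be a minimizer, and put $G=\sum_{d\ge1}(2\kappa)^{-d}h_d$. Every admissible $h'$ satisfies
\[
\int(G-1)(h'-h)\ge0 .
\]
Taking $h'=0$ gives $Q(h)=\int Gh\le\int h\le1$. Taking $h'=f$ on $\{G<1\}$ and $h'=h$ elsewhere shows that $h=f$ almost everywhere on $\{G<1\}$.

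Let $O$ be the $\kappa$-outlier set of the statistics $g^{(d)}=h_d/\|h_d\|$, with $g^{(d)}=0$ if $h_d=0$. Outside $O$, the Cauchy--Schwarz inequality gives
\[
G^2\le Q(h)\sum_{d=1}^n(2\kappa)^{-d}(g^{(d)})^2\le\sum_{d=1}^n2^{-d}<1 .
\]
Thus $h=f$ almost everywhere outside $O$. For $K\ge2\kappa$, (\ref{cov}) and (\ref{coef}) give $\Var(U_Kh)\le(2\kappa/K)Q(h)\le2\kappa/K$.

For (b), the left side is at most 1, so we may assume that $\kappa>22K$. Then $\eta=4eK/\kappa<1/2$. Partition $O$ into sets $O_d$ on which $|g^{(d)}|\ge\kappa^{d/2}$. The statistic $g^{(d)}$ has no components of order above $d$. The Proposition with $G=g^{(d)}$ and $v=f\I_{O_d}$, together with (\ref{coef}), gives
\[
\E\sqrt{U_K(f\I_{O_d})}\le\sqrt{\eta^d\,\nu(O_d)} .
\]
By subadditivity of the square root and the Cauchy--Schwarz inequality,
\[
\E\sqrt{U_K(f\I_O)}\le\Big(\sum_{d\ge1}\eta^d\Big)^{1/2}\le\sqrt{2\eta}\le\sqrt{22K/\kappa}.
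\]

To obtain (\ref{zeta}), note that any $0\le h\le f$ satisfies
\begin{equation}\label{split}
\Err(K)\le\int(f-h)+\tfrac12\sqrt{\Var(U_Kh)} .
\end{equation}
Indeed, $U_K(f-h)$ is nonnegative, so its mean absolute deviation is at most twice its mean. Part (a) with $\kappa=K/t$ now gives the upper bound. For any outlier set $O$,
\[
1-\Err(K)=\E\min(1,L)\le1-\nu(O)+\E\sqrt{U_K(f\I_O)} .
\]
Part (b) with $\kappa=22tK$ gives the lower bound. \hfill$\square$

\medskip\noindent\emph{Proof of the Corollary.} Let $Y=C^{-1}\int|\hat\alpha(\tilde\theta)-\alpha(\tilde\theta)|\,\pi(d\theta)$. Since $\hat\alpha=0$ almost surely where $\alpha=0$, the mean $\E Y$ is twice the $\tilde\pi$-average of $\Err(K)$. The triangle inequality gives
\[
|\hat C/C-1|\le Y,\qquad d_{\rm TV}(\hat\pi,\tilde\pi)\le Y,\qquad Y\le2d_{\rm TV}(\hat\pi,\tilde\pi)+|\hat C/C-1| .
\]
The quantity in brackets in the Corollary therefore lies between $Y/2$ and $2Y$. It remains to average (\ref{zeta}). \hfill$\square$

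\section*{Appendix 3}

We need a level-$d$ inequality of the kind proved by Keller et al.\ (2023, Theorem 1.5), who built on Keevash et al.\ (2024). That theorem treats indicators on finite spaces, with a factor $R^{2d}$ in the notation below. We need $R^d$ on general spaces. We follow their method: a one-variable inequality, tensorization, and induction on $d$.

\medskip\noindent
\emph{Lemma 2.} Let $R\ge e$ and $M\ge1$. Let $h:\Omega^n\to[0,M]$, not necessarily symmetric, satisfy $\int h(y,\cdot)\,dp^{\,n-|S|}\le R^{|S|}$ for all $S$ and all $y\in\Omega^S$, including $S=\emptyset$. Then for $d\ge1$,
\[
\|h_d\|^2\le A_d^{\,d},\qquad A_d=2200\,R\Big(1+\frac{\log M}{d\log R}\Big).
\]

\medskip\noindent\emph{Proof.} \emph{Step 1: a moment inequality.} Let $q\ge2$ and $\tau>0$. Define $\rho=(qe^{\tau q})^{-1/2}$ and $\gamma=\rho(1+1/\tau)$. In a real Hilbert space, the second derivative of $t\mapsto\|a+ty\|^q$ is at most $q(q-1)\|a+ty\|^{q-2}\|y\|^2$. For $t\ge0$,
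\[
\|a+ty\|\le\max\{(1+\tau)\|a\|,\ (1+1/\tau)t\|y\|\}.
\]
Taylor's formula with integral remainder therefore gives
\[
\|a+y\|^q\le\|a\|^q+q\|a\|^{q-2}\langle a,y\rangle+\tfrac{q^2}2e^{\tau q}\|a\|^{q-2}\|y\|^2+(1+1/\tau)^q\|y\|^q .
\]
For a bounded random vector $Y$ with mean zero, take $y=\rho Y$ and use the convexity of $t^{q/2}$ to get
\begin{equation}\label{onevar}
\E\|a+\rho Y\|^q\le\big(\|a\|^2+\E\|Y\|^2\big)^{q/2}+\gamma^q\,\E\|Y\|^q .
\end{equation}

Let $\partial_{S,y}g$ be the function $\prod_{j\in S}(1-E_j)g$ with $x_S$ fixed at $y$. Let $T^{(\rho)}=\prod_j(E_j+\rho(1-E_j))$. For bounded $g$,
\begin{equation}\label{tensor}
\|T^{(\rho)}g\|_q^q\le\sum_S\gamma^{q|S|}\int\|\partial_{S,y}g\|_2^q\,dp^{|S|}(y).
\end{equation}
This follows by induction on $n$. Fix $x_1$, and apply the induction hypothesis to $(E_1+\rho(1-E_1))g$ as a function of the other coordinates. Then integrate over $x_1$, applying (\ref{onevar}) to each $L^2$-valued function $x_1\mapsto\partial_{S,y}g(x_1,\cdot)$. The two terms of (\ref{onevar}) give the terms for $S$ and $S\cup\{1\}$.

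\emph{Step 2: induction on $d$.} We prove the lemma for all $n$ simultaneously, starting from $|h_0|\le1$. Suppose that it holds below $d$, and that $W=\|h_d\|^2=\Lambda^d$ with $\Lambda>A_d$.

Let $|S|=s\le d$. Expanding $\prod_{j\in S}(1-E_j)$ writes $\partial_{S,y}h$ as a signed sum over $S'\subset S$. The term for $S'$ is $R^{|S'|}$ times a function that satisfies the hypotheses of the lemma. Also $\partial_{S,y}h_d=(\partial_{S,y}h)_{d-s}$, and
\[
A_j^{\,j}\le(d/j)^jA_d^{\,j}\le e^{d-j}A_d^{\,j}\qquad(1\le j\le d).
\]
Since $(1+R)\sqrt e\le4R$, the induction hypothesis gives, for $s\ge1$,
\[
\|\partial_{S,y}h_d\|_2\le B_s:=(4R)^s\Lambda^{(d-s)/2}.
\]
For $s=0$ this holds with equality, and for $s>d$ the derivative vanishes. By orthogonality, $\sum_{|S|=s}\int\|\partial_{S,y}h_d\|_2^2\,dp^s(y)=\binom dsW$.

H\"older's inequality gives $W=\int hh_d\le M^{1/q}\|h_d\|_q$. Since $T^{(\rho)}h_d=\rho^dh_d$, inequality (\ref{tensor}) yields
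\begin{equation}\label{contra}
1\le M\sum_{s=0}^d\binom ds\Big(\frac{\rho^{-d}\gamma^sB_s}{W}\Big)^q\frac W{B_s^2}.
\end{equation}
Now choose
\[
\lambda=1+\frac{\log M}{d\log R},\qquad q=2\lambda\log R,\qquad\tau=\frac1{4\lambda},\qquad t=\frac\Lambda{\lambda R}>2200 .
\]
Then $\rho^{-2}=2\lambda\sqrt R\log R\le2\lambda R$, and $1+1/\tau\le5\lambda$, and $q/2\ge\lambda\ge1$. It follows that
\[
\frac{\rho^{-d}\gamma^sB_s}W\le\Big(\frac2t\Big)^{(d-s)/2}\Big(\frac{20}t\Big)^s,\qquad\frac W{B_s^2}\le(t\lambda)^s\le(2t)^{qs/2}.
\]
Each summand in (\ref{contra}) is thus at most $\binom ds(800/t)^{qd/2}$. Because $M2^d\le MR^d=e^{qd/2}$, we obtain $t\le800e<2200$, a contradiction. \hfill$\square$

\medskip\noindent\emph{Proof of Theorem 3.} For the upper bound, we remove overrepresented configurations greedily, as in the spread approximations of Kupavskii and Zakharov (2024). Start with $h=f$, and visit each nonempty $S$ once. Let $C_S$ be the set of $y$ for which the current function has $\int h(y,\cdot)\,dp^{\,n-|S|}>(2r)^{|S|}$, and set $h$ to zero on $\{x_S\in C_S\}$. This step removes mass at least $2r^{|S|}P(x_S\in C_S)$.

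The total mass removed is $b=\nu(x_S\in C_S\text{ for some }S)$. Hence $\beta(r)\ge b-b/2$, so that $b\le2\beta(r)$. Later steps only decrease $h$, and so the final function satisfies the hypotheses of Lemma 2 with $R=2r$. Thus $\|h_d\|^2\le A^d$, where $A=4400r(1+\log M/\log r)$.

Symmetrizing $h$ leaves $U_Kh$ unchanged and does not increase $\|h_d\|$. For $K\ge2A$, we therefore have $\Var(U_Kh)\le\sum_{d\ge1}(A/K)^d\le2A/K$. By (\ref{split}), $\Err(K)\le2\beta(r)+\sqrt{2A/K}$. For $K<2A$ this inequality is trivial. Finally, $\sqrt{8800}<100$.

For the lower bound, define a measure $\nu'\le\nu$ by
\[
\nu'(B)=\E\frac{U_K(f\I_B)}{\max(1,L)} .
\]
Its total mass is $1-\Err(K)$. Fix $S$ with $|S|=s$, and an ordered $s$-tuple $i$ of distinct pool indices. There are $(n)_s$ ways to place $i$ within an $n$-tuple $u$. They give disjoint sets of tuples, which contribute equally to $L$ because $f$ is symmetric. Hence the tuples with $u_S=i$ contribute at most $L/(n)_s$. Summing over those $i$ with $Z_i\in C_S$ and taking expectations gives
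\[
\nu'(x_S\in C_S)\le\frac{(N)_s}{(n)_s}P(x_S\in C_S)\le(3K)^sP(x_S\in C_S).
\]
By the union bound,
\[
\nu(x_S\in C_S\text{ for some }S)\le\Err(K)+\sum_S(3K)^{|S|}P(x_S\in C_S),
\]
which proves that $\beta(3K)\le\Err(K)$. \hfill$\square$

\section*{Appendix 4}

We prove (\ref{pearson}). Let $o_1,\dots,o_n$ be the observed classes. The sum $\sum_{i,j}\Gamma(x_i,o_j)$ has mean 0 and variance $n^2\chi^2$, and it equals $n\chi^2$ on accepted data sets. The lower bound follows from (\ref{linear}).

For the upper bound, we may assume that $K\ge16(\chi^2+k)$. The distribution $\nu$ is uniform on the rearrangements of $o$. Hence $f(x)$ is the average over permutations $\sigma$ of $\prod_j(1+\Gamma(x_j,o_{\sigma(j)}))$.

Let $\xi_1,\dots,\xi_n$ be jointly circular complex Gaussian variables with $\E\xi_i\bar\xi_j=\Gamma(o_i,o_j)$. This matrix is positive semidefinite, because it is the Gram matrix of the functions $\Gamma(\cdot,o_i)$ in $L^2(p)$. By Wick's formula for permanents,
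\[
\|f_d\|^2=f_d(o)=\frac1{(n)_d}\sum_{|S|=|S'|=d}\operatorname{per}[\Gamma(o_i,o_j)]_{i\in S,\,j\in S'}=\frac1{(n)_d}\,\E\Big|\sum_{|S|=d}\prod_{j\in S}\xi_j\Big|^2 .
\]
Sums of different degrees are orthogonal, and $(N)_d\ge(N/2)^d$. With $t^2=2/N$, equation (\ref{cov}) therefore gives
\[
\E L^2\le\E\prod_j|1+t\xi_j|^2\le\E\exp\Big(2t\operatorname{Re}\sum_j\xi_j+t^2\sum_j|\xi_j|^2\Big).
\]
The variable $\operatorname{Re}\sum_j\xi_j$ is Gaussian with variance $n\chi^2/2$. The variable $\sum_j|\xi_j|^2$ is a sum of independent exponential variables with total mean at most $nB$, where $B=\sum_an_a/(np_a)$. For a class with $n_a\ge1$ and $b=n_a/(np_a)$, the contribution to $\chi^2$ is $n_a(b-2+1/b)\ge b-2$. Thus $B\le\chi^2+2k$, and $4B/K\le1/2$. The Cauchy--Schwarz inequality gives
\[
\E L^2\le e^{4\chi^2/K}(1-4B/K)^{-1/2}\le e^{8(\chi^2+k)/K}\le1+16(\chi^2+k)/K .
\]
The upper bound follows from $\Err(K)\le\frac12\sqrt{\Var L}$. \hfill$\square$

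\section*{References}
\begin{small}
\begin{description}
\item Andrieu, C., and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 697--725.
\item Barber, S., Voss, J., and Webster, M. (2015). The rate of convergence for approximate Bayesian computation. \emph{Electron. J. Stat.} 9, 80--105.
\item Barthelm\'e, S., and Chopin, N. (2014). Expectation propagation for likelihood-free inference. \emph{J. Amer. Statist. Assoc.} 109, 315--333.
\item Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 225--234.
\item Bornn, L., Pillai, N., Smith, A., and Woodard, D. (2017). The use of a single pseudo-sample in approximate Bayesian computation. \emph{Stat. Comput.} 27, 583--590.
\item Buzbas, E. O., and Rosenberg, N. A. (2013). AABC: approximate approximate Bayesian computation when simulating a large number of data sets is computationally infeasible. arXiv:1301.6282.
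\item Everitt, R. G. (2017). Bootstrapped synthetic likelihood. arXiv:1711.05825.
\item Frazier, D. T., Kelly, R., Drovandi, C., and Warne, D. J. (2024). The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.
\item Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Kahn, J., and Kalai, G. (2007). Thresholds and expectation thresholds. \emph{Combin. Probab. Comput.} 16, 495--502.
\item Keevash, P., Lifshitz, N., Long, E., and Minzer, D. (2024). Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.} 37, 245--279.
\item Keller, N., Lifshitz, N., and Marcus, O. (2023). Sharp hypercontractivity for global functions. arXiv:2307.01356.
\item Kuntz, J., Crucinio, F. R., and Johansen, A. M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Stat. Comput.} 32, 12.
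\item Kupavskii, A., and Zakharov, D. (2024). Spread approximations for forbidden intersections problems. \emph{Adv. Math.} 445.
\item Lata{\l}a, R., and Zinn, J. (2000). Necessary and sufficient conditions for the strong law of large numbers for U-statistics. \emph{Ann. Probab.} 28, 1908--1924.
\item Lee, A., Tiberi, S., and Zanella, G. (2019). Unbiased approximations of products of expectations. \emph{Biometrika} 106, 708--715.
\item Liu, J., van Handel, R., and Verd\'u, S. (2020). Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.} 2, 103--163.
\item Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23, 1062--1097.
\item Park, J., and Pham, H. T. (2024). A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.} 37, 235--243.
\item Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.
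\item Politis, D. N., and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.
\item Prangle, D., Everitt, R. G., and Kypraios, T. (2018). A rare event approach to high-dimensional approximate Bayesian computation. \emph{Stat. Comput.} 28, 819--834.
\item Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9, 130--134.
\item Verdu, P., and Rosenberg, N. A. (2011). A general mechanistic model for admixture histories of hybrid populations. \emph{Genetics} 189, 1413--1426.
\end{description}
\end{small}

\end{document}
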